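\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\begin{center}
{\Large\bf How Much Traffic Can Replay Save?\\[2pt] A Sharp Threshold for Comparing Contextual Bandit Algorithms}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

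\begin{abstract}
Artificial Replay (Meng, Chen and Gao, 2026) compares two low-regret bandit algorithms over a horizon $T$ with $T+o(T)$ users, where an A/B test takes $2T$. Its authors ask whether smoothing can extend the method to continuous contexts. Wen (2026) achieves $T+o(T)$ \emph{reward queries} with contexts, by waiting for suitable users and letting the others pass. We determine how many users must \emph{arrive}. Consider $J$ policies, $K$ arms, $\beta$-H\"older mean rewards on $[0,1]^d$, and comparisons whose winner stands out from the noise of one coupled run. If the policies make $O(T^{2\beta/(2\beta+d)})$ suboptimal pulls, the worst-case traffic needed to find the winner is $(1+o(1))T$. Under any allowance of larger order, the constant jumps from $1$ to $\min\{J,K\}$. The lower bound covers every adaptive design and every estimator, biased or not. In particular, there are two policies with regret $o(\sqrt T)$ that an A/B test ranks correctly with $2T$ users, while no design with $(2-\eps)T$ users does appreciably better than a coin toss. The proof hides a wiretap code in the rewards of a small segment of users. It also shows that the leading term $T$ of Artificial Replay is optimal in its original model.
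\end{abstract}

\section{Introduction}
A platform choosing between two recommendation algorithms usually tests them on live users. If the algorithms learn as they go, each must be followed over its whole horizon of $T$ users. One run of an A/B test then occupies $2T$ users, and the decision waits until all of them have arrived.

\citet{meng} showed that half of this traffic can be saved when there are no contexts. Their Artificial Replay (AR) design passes the rewards collected by one policy to the other whenever the latter asks for the same arm. If the policies make $n_1$ and $n_2$ suboptimal pulls in expectation, AR takes at most $T+n_1+n_2$ users on average. They leave the contextual case open. Continuous contexts never repeat, so they suggest borrowing rewards from similar contexts and ask what such smoothing costs.

To see the difficulty, suppose that two policies agree except on a small segment of users. There the first plays arm 1 and the second plays arm 2. Few additional rewards are needed to follow both policies. However, each user tries only one arm, so the platform must let another $T$ users go by to meet enough members of the segment. Smoothing might remove this wait, and so might an estimator that never reconstructs the trajectories. We determine exactly when any such method can succeed in the worst case.

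For $\beta$-H\"older mean rewards on $[0,1]^d$, the critical number of suboptimal pulls is
\begin{equation*}
n_*\triangleq T^{2\beta/(2\beta+d)}.
\end{equation*}
We prove the following for $J$ policies and $K$ arms.
\begin{itemize}
\item A lower bound for all designs. For each $\eps>0$ there are policies with at most $C_\eps n_*$ suboptimal pulls such that reliably naming the best one takes $(\min\{J,K\}-\eps)T$ arrivals (Theorem~\ref{thm:lower}). The design may know the policies and simulate them without limit. The instances can have a constant gap between the arms. Alternatively, the regrets can be $O(\sqrt{n_*})=o(\sqrt T)$.
\item Matching designs. A smoothed form of AR needs only $(1+\eps)T$ arrivals when the number of suboptimal pulls is $O(n_*)$. Without that restriction, $(\min\{J,K\}+\eps)T$ arrivals suffice (Theorem~\ref{thm:upper}).
\item The exact constant. The optimal traffic per period is either $1$ or $\min\{J,K\}$, with no intermediate regime (Theorem~\ref{thm:price}). Without contexts, the constant $1$ attained by AR cannot be lowered (Corollary~\ref{cor:mab}).
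\end{itemize}

\subsection{Literature Review}
Our problem belongs to the \emph{evaluation of learning algorithms}. \citet{li} replay a contextual bandit algorithm exactly from a uniformly randomized log, using about $KT$ logged users. \citet{dudik} combine such replay with importance-weighted estimates of each period's value. We use both ideas in our upper bounds. Per-arm reward queues appear in \citet{mandel} and \citet{banerjee}. \citet{nicol} stretch a log by bootstrapping, and \citet{praharaj} base confidence intervals on a fitted simulator of a context-free bandit. \citet{sakhi} and \citet{jeunen} use the overlap of two policies to reduce the variance of an A/B test. Our H\"older model is that of nonparametric bandits with covariates \citep{rigollet}.

Two studies are closest to ours. The first is \citet{meng}, which contains no lower bound. The second is \citet{wen}, which extends exact reward sharing to $J$ contextual policies through maximal couplings along a tree. For a star, its cost identity bounds the expected number of reward queries by $T+2(J-1)\max_i n_i$, where $n_i$ is the expected number of suboptimal pulls of policy $i$. The design screens up to $(J-1)T$ further contexts in expectation, and these are not counted as queries. Its optimality is proved for queries, among exact designs that share rewards only along the chosen tree. We count arrivals and allow all designs. When $K\ge J$, Theorem~\ref{thm:lower} shows that the screening overhead $(J-1)T$ is unavoidable to first order in the worst case, even if exactness is given up.

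The lower bound draws on \emph{information-theoretic secrecy}. Hiding a message in the block that contains a random codeword is due to \citet{wyner}. \citet{ozarow} study an eavesdropper who chooses what to observe. Our analysis follows the resolvability approach to secrecy, with its truncation and second-moment argument \citep{han,hayashi,bloch}. We carry it out with martingales because the design is adaptive. The decoding step is the classical analysis of orthogonal signals \citep{gallager}, and the bump functions are standard in nonparametric statistics \citep{tsybakov}.

Section~\ref{sec:form} defines the cost of a comparison. Section~\ref{sec:constr} describes the hard problem and the smoothed design, and Section~\ref{sec:found} collects the tools for analyzing them. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:concl} discusses their limits. Full proofs are in the appendices.

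\section{Problem Formulation}\label{sec:form}
We write $[n]=\{1,\dots,n\}$, $\ind\{\cdot\}$ for an indicator, and $\sd$ for standard deviation. Logarithms are natural, and integrals are over $[0,1]^d$. The integers $J,K\ge2$ and $d\ge1$ and the smoothness $\beta>0$ are fixed. Constants may depend on them.

\subsection{Preliminary: Contextual Bandits}
Users arrive with independent contexts, uniform on $[0,1]^d$. Playing arm $a\in[K]$ at context $x$ gives an independent Bernoulli reward with mean $f_a(x)\in[1/4,3/4]$. Put $\ell=\lceil\beta\rceil-1$. Let $\Sigma$ be the set of instances $f=(f_1,\dots,f_K)$ for which all partial derivatives of order $\ell$ of each $f_a$ are $(\beta-\ell)$-H\"older with constant $1$. Let $a^*(x)$ be the first arm maximizing $f_a(x)$.

In period $t\in[T]$, policy $\pi_i$ sees a context $X_t$, draws $A_t\sim\pi_{i,t}(\cdot\mid\Hist^i_{t-1},X_t)$ and receives $R_t$. Here $\Hist^i_{t-1}$ is its own history of contexts, arms and rewards. For a stand-alone run of $\pi_i$, define
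\[
n_i\triangleq\E\sum_{t=1}^T\ind\{A_t\ne a^*(X_t)\},\qquad
G_i\triangleq\sum_{t=1}^T\big(f_{a^*(X_t)}(X_t)-f_{A_t}(X_t)\big),\qquad \Reg_i\triangleq\E G_i .
\]
The best policy has the smallest regret. Its \emph{lead} $\Gamma$ is the second smallest regret minus the smallest. For $J=2$, this is the absolute value of the treatment effect $\theta(T)$ of \citet{meng}.

\subsection{The Traffic Needed for a Comparison}
A \emph{comparison problem} consists of a horizon $T$, policies $\pi_1,\dots,\pi_J$ and a set $\F\subseteq\Sigma$. A \emph{design} knows the problem but not the true $f\in\F$. When a user arrives, the design sees the context. Before the next arrival, it either dismisses the user or plays one arm and sees the reward. It may adapt and randomize freely. It stops after $\tau$ arrivals, dismissed users included, and names a policy. It errs unless it names the best one.

Nearly tied policies can require many runs under any design. To isolate the cost of one run, we compare the lead with the noise scale
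\[
v\triangleq\max_{i\in[J]}\big(\sqrt{n_i}+\sd(G_i)\big).
\]
The two terms reflect rewards that cannot be shared and fluctuations of the regret. The same two effects govern the variance analyses of \citet{meng} and \citet{wen}.

A sequence of problems indexed by $T$, with instance sets $\F_T$, is \emph{resolvable} if $\Gamma>0$ and $\sup_{f\in\F_T}v/\Gamma\to0$. The \emph{price} of a class of resolvable sequences is the infimum of all $c$ such that each sequence in the class admits designs with
\[
\sup_{f\in\F_T}\Prob_f(\text{error})\to0
\qquad\text{and}\qquad
\limsup_{T\to\infty}\ \sup_{f\in\F_T}\E_f[\tau]/T\le c .
\]

\section{A Hard Problem and a Smoothed Design}\label{sec:constr}
\subsection{The Hard Problem}\label{sec:hard}
We write a label into the rewards of each of $m$ arms on a small segment of users. Policy $i$ reads the label of arm $i$, and that label determines its regret. The signal is just strong enough to be read from $T$ users.

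Fix $m\in[\min\{J,K\}]$ and $\eps\in(0,1)$. Let $L$ be the least power of two with $L\ge\max\{J+2,1+2/\eps\}$, and let $k\ge L$ be a power of two. Set
\[
\lambda=\frac{\eps}{5m},\qquad \delta=\Big(\frac{\eps}{8L}\Big)^2,\qquad I=2(1+\lambda)\log k,\qquad I'=2(1-4\lambda)\log k .
\]
The gap parameter $\Delta$ is any number in $[n_*^{-1/2},1/8]$ if $m\ge2$, and is $1/8$ if $m=1$. ``For large $k$ and $T$'' means that $k$ is first taken large in terms of $\eps$, and then $T$ is taken large in terms of $\eps$ and $k$. Neither choice depends on $\Delta$ or on the design.

\paragraph{Signals.}
Let $h=T^{-1/(2\beta+d)}$, so that $Th^d=n_*$ and $h^\beta=n_*^{-1/2}$. Choose disjoint cubes $x_c+[0,h]^d\subset[0,1]^d$ for $c\in[k]$, and call their union $U$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $(\chi_{jc})$ be a $k\times k$ Hadamard matrix, that is, a matrix of signs with orthogonal rows. Define
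\[
\phi_j(x)=\frac1{\sqrt{kh^d}}\sum_{c=1}^k\chi_{jc}\,\psi\Big(\frac{x-x_c}{h}\Big),\qquad u_j=\sqrt{I/T}\,\phi_j\qquad(j\in[k]).
\]
The $\phi_j$ are orthonormal, have integral zero, and vanish off $U$. The function $w\triangleq u_j^2$ \emph{does not depend on $j$}, and $\int w=I/T$. Split $[k]$ into blocks $\mathcal B_1,\dots,\mathcal B_L$ of size $k/L$. The \emph{label} of $j$ is the index of its block.

\paragraph{Instances.}
Put $p_1=\frac12+\Delta$ and $p_a=\frac12-\Delta$ for $a\ge2$. Then $\sigma^2\triangleq p_a(1-p_a)$ is the same for all arms. For $\bj\in[k]^m$, let
\[
f^{\bj}_a=p_a+\sigma u_{j_a}\quad(a\le m),\qquad f^{\bj}_a=p_a\quad(a>m).
\]
Let $s_i$ be the label of $j_i$ for $i\le m$, and let $s_i=i+1$ for $m<i\le J$. The family $\F$ consists of those $f^{\bj}$ for which $s_1,\dots,s_J$ are distinct.

\paragraph{Policies.}
Let $b=\lceil2kn_*\rceil$ if $m\ge2$ and $b=k$ if $m=1$. Put $T'=T-Lb$, so that $T'/T\to1$. Policy $\pi_i$ proceeds as follows.
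\begin{enumerate}
\item \emph{Reading stage.} In the first $T'$ periods, it plays arm $i$ if $i\le m$ and $X_t\in U$. Otherwise it plays arm 1.
\item \emph{Decoding.} If $i\le m$, it lets $\hat s_i$ be the label of the first $j$ maximizing
\[
W_j=\frac1{\sqrt{T'}}\sum_{t=1}^{T'}\phi_j(X_t)\,\frac{R_t-p_i}{\sigma}.
\]
If $i>m$, it sets $\hat s_i=i+1$.
\item \emph{Final stage.} It plays arm 2 for $\hat s_ib$ periods and arm 1 thereafter.
\end{enumerate}

\subsection{Smoothed Replay}
Our designs first generate one trajectory per policy and then score the trajectories by an \emph{audit}. The audit plays each arm $a$ on $M\le T$ fresh users and observes $(X_{a,q},R_{a,q})_{q\le M}$. It names a maximizer of
\begin{equation}\label{eq:audit}
\widehat V_i=\frac1M\sum_{a=1}^K\sum_{q=1}^Mg_{i,a}(X_{a,q})R_{a,q},\qquad
g_{i,a}(x)=\sum_{t=1}^T\pi_{i,t}(a\mid\Hist^i_{t-1},x).
\end{equation}
Algorithm~\ref{alg} generates the trajectories by smoothing, in the spirit of the suggestion of \citet{meng}. It uses at most $T+2KM$ users. The cap $r$ and the repeated attempts are there to handle the critical order $n_i\asymp n_*$, at which imputed rewards may be statistically distinguishable from real ones.

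\begin{algorithm}[ht]
\caption{Smoothed Replay}\label{alg}
\begin{algorithmic}[1]
\Require policies $\pi_1,\dots,\pi_J$, sample size $M$, cap $r$, number of attempts $B$
\State \textbf{Pilot.} Play each arm on $M$ users and form the estimates $\hat f_a$ of Lemma~\ref{lem:pilot}.
\State \textbf{Live run.} Run $\pi_1$ on $T$ users and record $(X_t,A_t,R_t)_{t\le T}$.
\State \textbf{Completion.} Simulate $\pi_2,\dots,\pi_J$ on $X_1,\dots,X_T$. A policy that chooses $A_t$ in period $t$ receives $R_t$. A policy that chooses $a\ne A_t$ receives an independent Bernoulli$(\hat f_a(X_t))$ reward. Let $D$ be the total number of these imputed rewards.
\State If $D>r$, redo the completion with fresh randomness. After $B$ failed attempts, name $\pi_1$ and stop.
\State \textbf{Audit.} Apply \eqref{eq:audit} to the live run and the accepted completion.
\end{algorithmic}
\end{algorithm}

\section{Foundations for the Analysis}\label{sec:found}
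We begin with the hard problem. Each policy can read its own label.

\begin{lemma}\label{lem:read}
For large $k$ and $T$, every $f=f^{\bj}$ belongs to $\Sigma$ and satisfies $\Delta\le f_1-f_a\le3\Delta$ for $a\ge2$. Moreover, $\Prob_f(\hat s_i\ne s_i)\le\delta$ for every $i$.
\end{lemma}

A design that stops short of $mT$ users must leave one label unread, although it may choose adaptively which one. To state this, let $N=\lfloor(m-\eps)T\rfloor$. The \emph{transcript} of a design consists of its random seed and the contexts, arms and rewards of the first $N$ users. Users who arrive after it stops are treated as dismissed. For $\bs\in[L]^m$, let $\Prob_{\bs}$ be the law of the transcript when the $j_a$ are drawn independently and uniformly from the blocks $\mathcal B_{s_a}$.

\begin{proposition}[One label stays hidden]\label{prop:hide}
For large $k$ and $T$, the transcripts can be partitioned into events $E_0,E_1,\dots,E_m$ such that, for every design:
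\begin{itemize}
\item[(i)] $\Prob_{\bs}(E_0)\le\delta$ for all $\bs\in[L]^m$;
\item[(ii)] if $\bs,\bs'\in[L]^m$ differ only in coordinate $a$, then $|\Prob_{\bs}(\mathcal E\cap E_a)-\Prob_{\bs'}(\mathcal E\cap E_a)|\le\delta$ for every event $\mathcal E$.
\end{itemize}
\end{proposition}

Two features of the signals make this true. Because $u_j^2$ is the same for all $j$, an observation carries equal information about every candidate, so the design cannot concentrate on the promising ones. Because the $u_j$ are orthogonal and the design does not choose the next context, the likelihood ratios within a block average out.

The upper bounds rest on two further facts. The first places no condition on how the trajectories are coupled. The second is a standard regression bound.

\begin{lemma}\label{lem:audit}
Suppose that each $\Hist^i_T$ has the law of a stand-alone run of $\pi_i$ and is independent of the audit sample. If $\Gamma>0$, the audit errs with probability at most $36J(T/M)(v/\Gamma)^2$.
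\end{lemma}

\begin{lemma}\label{lem:pilot}
Let $\nu=M^{2\beta/(2\beta+d)}$. There are a constant $c_0>0$ and estimators $\hat f_a$ with values in $[1/4,3/4]$, each based on $M$ users, such that
\[
\E\exp\{c_0\nu(\hat f_a(x)-f_a(x))^2\}\le2\qquad\text{for all }f\in\Sigma,\ a\in[K],\ x\in[0,1]^d .
\]
\end{lemma}

\section{The Price of a Comparison}\label{sec:main}
\subsection*{Lower Bound}
\begin{theorem}[Lower bound]\label{thm:lower}
Fix $m\in[\min\{J,K\}]$ and $\eps\in(0,1)$. There are constants $k$ and $C$ such that, for all large $T$ and every admissible $\Delta$, the problem of Section~\ref{sec:hard} has the following properties.
\begin{itemize}
\item[(i)] On every $f\in\F$ we have $\Gamma>0$, $v\le\eps\Gamma$, $n_i\le Cn_*$ and $\Reg_i\le3\Delta n_i$. If $m=1$, then $n_i\le C$.
\item[(ii)] If a design errs with probability at most $\eta$ on every $f\in\F$, then for some $f\in\F$,
\[
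\Prob_f\big(\tau>(m-\eps)T\big)\ge1-(m+1)\eta-\eps .
\]
\item[(iii)] If $J=m=2$, there is a prior on $\F$ under which every design satisfies
\[
\Prob(\text{correct})\le\tfrac12+\tfrac12\Prob\big(\tau>(2-\eps)T\big)+\eps .
\]
\end{itemize}
\end{theorem}

In the setting of (iii), an A/B test with $2T$ users observes $\hat s_1$ and $\hat s_2$. Naming the policy with the smaller one is correct with probability at least $1-2\delta\ge1-\eps$. Taking away $\eps T$ of those users brings every design down to $1/2+\eps$. On the same instances, the design of \citet{wen} makes only $T+O(n_*)$ reward queries in expectation.

\begin{remark}[Policies that learn on every instance]
For $m\ge2$, the policies can be given sublinear regret on all of $\Sigma$. Let each begin with $\lceil\sqrt{n_*}\rceil$ pulls of every arm, and shorten the reading stage accordingly. By Hoeffding's inequality, histograms with polylogarithmically many cells estimate all $f_a$ uniformly within $1/\log T$ with probability at least $1-T^{-3}$. If some estimate exceeds that of arm 1 by more than $2/\log T$ somewhere, the policy plays greedily from then on. Otherwise it continues as before.

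The regret is now $O(T/\log T)$ throughout $\Sigma$. On $\F$, the greedy branch has probability at most $T^{-3}$. The added pulls raise all regrets equally and add $O(n_*^{1/4})$ to our bound on $v$, whereas $\Gamma\ge k\sqrt{n_*}$ by \eqref{eq:lead}. Proposition~\ref{prop:hide} does not involve the policies. Hence Theorem~\ref{thm:lower} persists with $v\le2\eps\Gamma$.
\end{remark}

\begin{remark}[Fixed rules cannot be replayed either]
Take $m=2$ and the two non-learning rules ``always arm 1'' and ``arm 2 on $U$, arm 1 elsewhere''. Suppose a design with at most $(2-\eps)T$ users outputs trajectories for them, with total variation errors at most $e_1$ and $e_2$ on $\Sigma$. Decoding these trajectories gives both labels with probability at least $1-e_1-e_2-2\delta$. For independent uniform labels, Proposition~\ref{prop:hide} bounds this probability by $\delta+2(1/L+\delta)$. Therefore $e_1+e_2\ge1-2\eps$.
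\end{remark}

\subsection*{Matching Designs}
\begin{theorem}[Upper bounds]\label{thm:upper}
Fix a resolvable sequence and $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] There are designs with $\tau\le(\min\{J,K\}+\eps)T$ whose error tends to zero uniformly on $\F_T$.
\item[(ii)] If $\sup_{\F_T}\max_in_i=O(n_*)$, then Algorithm~\ref{alg} with suitable $M,r,B$ achieves this with $\tau\le(1+\eps)T$.
\end{itemize}
\end{theorem}

Part (ii) is consistent with Theorem~\ref{thm:lower} because the constant $C$ there grows as $\eps\to0$. Together the two theorems determine the price for every growing allowance.

\subsection*{The Threshold}
\begin{theorem}[Exact price]\label{thm:price}
Let $\bar n(T)\to\infty$.
\begin{itemize}
\item[(i)] The resolvable sequences with $\max_in_i\le\bar n(T)$ on $\F_T$ for all large $T$ have price
\[
\begin{cases}1&\text{if }\bar n(T)=O\big(T^{2\beta/(2\beta+d)}\big),\\ \min\{J,K\}&\text{otherwise.}\end{cases}
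\]
This remains true if one arm is required to beat all others by at least $1/8$ at every context.
\item[(ii)] The resolvable sequences with $\max_i\Reg_i\le\bar n(T)$ on $\F_T$ for all large $T$ have price $1$ if $\bar n(T)=O(T^{\beta/(2\beta+d)})$, and price $\min\{J,K\}$ otherwise.
\end{itemize}
\end{theorem}

For Lipschitz rewards and a scalar context, the thresholds are $T^{2/3}$ suboptimal pulls and regret $T^{1/3}$. The regret threshold is $o(\sqrt T)$ for all $\beta$ and $d$. Thus no finite smoothness lets a $\sqrt T$ regret bound guarantee a first-order saving of traffic over the A/B test.

\subsection*{Bandits Without Contexts}
The case $m=1$ transfers to the model of \citet{meng}, which allows arbitrary reward distributions. It shows that the leading term of their Theorem~3 is optimal among all designs and estimators.

\begin{corollary}\label{cor:mab}
For each $\eps\in(0,1/4)$ there is a constant $C$ with the following property. For all large $T$ there are two policies and finitely many context-free two-armed instances, with rewards in $[0,1]$, such that:
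\begin{itemize}
\item[(i)] on each instance, AR uses at most $T+C$ interactions, and its estimator has the sign of $\theta(T)$ with probability at least $1-\eps$;
\item[(ii)] every design with at most $(1-\eps)T$ interactions errs with probability at least $(1-\eps)/2$ on one of the instances.
\end{itemize}
\end{corollary}

\section{Conclusion and Future Directions}\label{sec:concl}
Smoothing preserves the traffic saving of AR up to order $T^{2\beta/(2\beta+d)}$ suboptimal pulls. Beyond that order, no design improves in the worst case on the cheaper of independent runs and a uniformly randomized log.

These are minimax statements. The hard instances depend on $T$, and the hard policies are built to be sensitive to a weak signal. Particular algorithms, such as two tunings of a binned UCB rule, may be cheaper to compare, and their price remains open. Our lower bound also assumes that a user is served or dismissed on arrival. We have not treated platforms that can recall earlier users.

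\appendix
\section{Proofs of Statements in Section~\ref{sec:found}}
In the hard problem, write $\xi_t=(R_t-p_{A_t})/\sigma$. For a dismissed user, set $A_t=0$ and $\xi_t=0$. Since $\Delta\le1/8$, we have $|\xi_t|\le2$.

\subsection{Proof of Lemma~\ref{lem:read}}
By the choice of $h$,
\[
u_j(x)=\sqrt{I/k}\;h^\beta\sum_c\chi_{jc}\,\psi\big((x-x_c)/h\big).
\]
The bumps have disjoint supports. So the derivatives of order $\ell$ are bounded by $C_\psi\sqrt{I/k}\,h^{\beta-\ell}$ and have Lipschitz constant at most $C_\psi\sqrt{I/k}\,h^{\beta-\ell-1}$. Their $(\beta-\ell)$-H\"older constant is therefore at most $2C_\psi\sqrt{I/k}$. Since $I/k\to0$, for large $k$ this is at most $1$, and also
\begin{equation}\label{eq:sup}
\|u_j\|_\infty\le n_*^{-1/2}\le\Delta .
\end{equation}
As $\sigma\le1/2$, it follows that $f^{\bj}\in\Sigma$ and $\Delta\le f_1-f_a\le3\Delta$.

Now fix $k$, $\bj$ and $i\le m$, and let $T\to\infty$ with any admissible $\Delta=\Delta_T$. In the reading stage, for $X_t\in U$,
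\[
\E[\xi_t\mid X_t]=u_{j_i}(X_t),\qquad \E[\xi_t^2\mid X_t]=1+(1-2p_i)u_{j_i}(X_t)/\sigma=1+o(1).
\]
Thus $W_j$ is a sum of independent terms bounded by $O(n_*^{-1/2})$. It has mean $\sqrt{IT'/T}\,\ind\{j=j_i\}$ and variance $1+o(1)$. By Lindeberg's theorem, it converges in law to $\mathcal N(\sqrt I\,\ind\{j=j_i\},1)$.

Put $y=\sqrt{(2+\lambda)\log k}$. A decoding error requires $W_{j_i}\le y$, or $W_j\ge y$ for some $j\ne j_i$. Hence
\[
\limsup_{T\to\infty}\Prob(\hat s_i\ne s_i)\le e^{-(\sqrt I-y)^2/2}+k^{-\lambda/2},
\]
which is less than $\delta$ for large $k$. The sequence $\Delta_T$ was arbitrary and there are finitely many $\bj$, so the bound is uniform. For $i>m$ there is no error. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}
Allow the index $0$, with $u_0=0$ and $\mathcal B_0=\{0\}$. This defines $\Prob_{\bs}$ for all $\bs\in\{0,\dots,L\}^m$. The likelihood ratio of Bernoulli$(p_a+\sigma u)$ to Bernoulli$(p_a)$ at $R$ is $1+u(R-p_a)/\sigma$. The contexts and the design's rules do not depend on the instance, so
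\begin{equation}\label{eq:lr}
\frac{d\Prob_{\bs}}{d\Prob_{\mathbf 0}}=\prod_{a=1}^mZ_{a,s_a},\qquad
Z_{a,s}=\frac1{|\mathcal B_s|}\sum_{j\in\mathcal B_s}\prod_{t=1}^N\big(1+\ind\{A_t=a\}u_j(X_t)\xi_t\big).
\end{equation}
Let $I_a(t)=\sum_{q\le t}\ind\{A_q=a\}w(X_q)$ be the information collected on arm $a$. Let $E_a$ be the event that $a$ is the first arm in $[m]$ with $I_a(N)\le I'$. Let $E_0$ be the event that there is no such arm.

\paragraph{Step 1: some arm is short of information.}
On $E_0$ we have $\sum_{t\le N}w(X_t)>mI'$. Under every instance and design, this sum has mean at most
\[
(m-\eps)I=mI'-2\eps\lambda\log k .
\]
By \eqref{eq:sup}, its variance is at most $N\|w\|_\infty I/T\le mI/n_*$, which tends to zero. Chebyshev's inequality gives (i).

\medskip
For (ii), fix $a\in[m]$ and $s\in[L]$. In Steps 2 and 3, expectations are under an instance with $j_a=0$ and arbitrary other indices. We show that
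\begin{equation}\label{eq:cover}
\E\big[\,|Z_{a,s}-1|\,\ind\{I_a(N)\le I'\}\big]\le2k^{-\lambda^2}+\sqrt{mILk^{-\lambda}} .
\end{equation}
Let $e_t=\ind\{A_t=a,\ I_a(t)\le I'\}$. This is determined before $R_t$ is revealed. When $e_t=1$, the variable $\xi_t$ has mean $0$ and variance $1$ given the past, $X_t$ and $A_t$. Hence, for large $T$,
\[
Y_j(t)=\prod_{q\le t}\big(1+e_qu_j(X_q)\xi_q\big)
\]
is a positive martingale with mean one. On $\{I_a(N)\le I'\}$, the average of $Y_j(N)$ over $j\in\mathcal B_s$ equals $Z_{a,s}$. Put $\gamma=k^{1-\lambda}$ and $\rho_j=\inf\{t:Y_j(t)>\gamma\}$.

\paragraph{Step 2: stopping at $\gamma$ loses little.}
Let $\kappa=\lambda(1+\lambda)^2/2$. For $|z|\le\lambda/(1+\lambda)$, Taylor's theorem gives
\[
(1+z)^{1+\lambda}\le1+(1+\lambda)z+\kappa z^2 .
\]
By \eqref{eq:sup}, this applies to $z=e_tu_j(X_t)\xi_t$ for large $T$. Since $u_j^2=w$, the process
\[
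Y_j(t)^{1+\lambda}\exp\Big\{-\kappa\sum_{q\le t}e_qw(X_q)\Big\}
\]
is a supermartingale. The sum in the exponent never exceeds $I'$, so $\E[Y_j(N\wedge\rho_j)^{1+\lambda}]\le e^{\kappa I'}$. By optional sampling,
\[
\E[Y_j(N)\ind\{\rho_j\le N\}]=\E[Y_j(\rho_j)\ind\{\rho_j\le N\}]\le\gamma^{-\lambda}e^{\kappa I'}
=k^{\lambda[(1+\lambda)^2(1-4\lambda)-(1-\lambda)]}\le k^{-\lambda^2}.
\]
The last step uses $(1+\lambda)^2(1-4\lambda)\le1-2\lambda$. Consequently,
\begin{equation}\label{eq:trunc}
\E|Y_j(N)-Y_j(N\wedge\rho_j)|\le2k^{-\lambda^2}.
\end{equation}

\paragraph{Step 3: the stopped average barely moves.}
The martingale $\bar Y(t)=(L/k)\sum_{j\in\mathcal B_s}Y_j(t\wedge\rho_j)$ starts at $1$. Its increment at time $t$ is
\[
e_t\xi_t\,\frac Lk\sum_{j\in\mathcal B_s}\alpha_{j,t}\,u_j(X_t),\qquad \alpha_{j,t}=Y_j(t-1)\ind\{\rho_j\ge t\}.
\]
Here $0\le\alpha_{j,t}\le\gamma$ and $\E\alpha_{j,t}\le1$, so $\E\alpha_{j,t}^2\le\gamma$. Square the increment, integrate out $\xi_t$, and bound $e_t$ by $1$. This removes the design's current choice. The $\alpha_{j,t}$ are independent of $X_t$, so orthogonality gives
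\[
\E\big(\bar Y(t)-\bar Y(t-1)\big)^2\le\frac{L^2}{k^2}\cdot\frac IT\sum_{j\in\mathcal B_s}\E\alpha_{j,t}^2\le\frac{IL\gamma}{Tk}.
\]
Summing over $t\le N\le mT$ yields $\E(\bar Y(N)-1)^2\le mILk^{-\lambda}$. Together with \eqref{eq:trunc}, this proves \eqref{eq:cover}.

\paragraph{Step 4: conclusion.}
Since $I=O(\log k)$, the right side of \eqref{eq:cover} is at most $\delta/2$ for large $k$. Let $\bs^0$ be $\bs$ with coordinate $a$ set to $0$. By \eqref{eq:lr}, $d\Prob_{\bs}/d\Prob_{\bs^0}=Z_{a,s_a}$. Averaging \eqref{eq:cover} over the other indices gives
\[
|\Prob_{\bs}(\mathcal E\cap E_a)-\Prob_{\bs^0}(\mathcal E\cap E_a)|\le\delta/2 .
\]
The same holds for $\bs'$ with the same $\bs^0$. The triangle inequality gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:audit}}
Define $\widehat V_*$ by \eqref{eq:audit} with $g_{*,a}(x)=T\,\ind\{a^*(x)=a\}$. The audit minimizes $S_i=\widehat V_*-\widehat V_i$. We have $\E[S_i\mid\Hist^i_T]=\bar G_i$, where
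\[
\bar G_i=\sum_{t=1}^T\int\sum_a\pi_{i,t}(a\mid\Hist^i_{t-1},x)\big(f_{a^*(x)}(x)-f_a(x)\big)\,dx .
\]
The difference $G_i-\bar G_i$ is a sum of martingale differences. Each term of $G_i$ lies in $[0,1]$ and vanishes on optimal pulls, so this difference has variance at most $n_i$. Thus $\E S_i=\Reg_i$ and $\sd(\bar G_i)\le v$.

Next, $|g_{i,a}-g_{*,a}|\le T$ and $\E\sum_a\int|g_{i,a}-g_{*,a}|=2n_i$. Since the audit observations are independent,
\[
\E(S_i-\bar G_i)^2\le\frac1M\,\E\sum_a\int(g_{i,a}-g_{*,a})^2\le\frac{2Tn_i}M .
\]
Hence $\sd(S_i)\le3v\sqrt{T/M}$. An error requires $|S_i-\Reg_i|\ge\Gamma/2$ for some $i$. Chebyshev's inequality and a union bound finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
Partition $[0,1]^d$ into cubes of side $h_0=1/\lceil M^{1/(2\beta+d)}\rceil$. Let $\Pi(x,y)$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\ell$ on each cube. It vanishes unless $x$ and $y$ share a cube, and $|\Pi|\le Ch_0^{-d}$ by scaling. From the $M$ observations of arm $a$, form $\tilde f_a(x)=M^{-1}\sum_qR_q\Pi(x,X_q)$.

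The projection reproduces the Taylor polynomial of $f_a$ at $x$, so the bias is $O(h_0^\beta)=O(\nu^{-1/2})$. Each summand has size and second moment $O(h_0^{-d})$, and $Mh_0^d\ge2^{-d}\nu$. Bernstein's inequality gives
\[
\Prob\big(|\tilde f_a(x)-\E\tilde f_a(x)|>z\big)\le2e^{-c\nu z^2}\qquad(0\le z\le1).
\]
Let $\hat f_a$ be $\tilde f_a$ clipped to $[1/4,3/4]$. Clipping does not increase the error and bounds it by $1/2$. Hence $\sqrt\nu\,(\hat f_a(x)-f_a(x))$ has sub-Gaussian tails, with constants depending only on $\beta$ and $d$. Integrating the tail bound gives the claim for small enough $c_0$. \qed

\section{Proofs of Statements in Section~\ref{sec:main}}
\subsection{Proof of Theorem~\ref{thm:lower}}
Take $k$ and $T$ large enough for Lemma~\ref{lem:read} and Proposition~\ref{prop:hide}, and with $48\sqrt{(L+1)/k}\le\eps/2$.

\paragraph{(i)}
Arm 1 is optimal everywhere. The reading stage makes at most $Tkh^d=kn_*\le b/2$ suboptimal pulls in expectation if $m\ge2$, and none if $m=1$. So $n_i\le(L+1)b$, which gives the bounds on $n_i$. Lemma~\ref{lem:read} gives $\Reg_i\le3\Delta n_i$.

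The signals vanish off $U$ and integrate to zero. The expected regret of the reading stage therefore lies in $[0,\Delta b]$, and that of the final stage is $2\Delta b\,\E\hat s_i$. Also $|\E\hat s_i-s_i|\le L\delta\le1/8$. It follows that the policy with the smallest label is best, and
\begin{equation}\label{eq:lead}
\Gamma\ge2\Delta b(1-2L\delta)-\Delta b\ge\Delta b/2 .
\end{equation}

Write $G_i=G'+G''+2\Delta b\hat s_i$, where $G'$ is the regret of the reading stage. The terms of $G'$ are independent, lie in $[0,1]$ and vanish on optimal pulls, so its variance is at most $b$. Given $\hat s_i$, the variable $G''$ is a centered sum of at most $Lb$ independent terms in $[0,1]$, so its variance is at most $Lb$. Finally, $\sd(\hat s_i)\le L\sqrt\delta$. Since $\Delta^2b\ge k/64$ and $L\sqrt\delta=\eps/8$,
\begin{equation}\label{eq:noise}
v\le3\sqrt{(L+1)b}+2\Delta bL\sqrt\delta\le\eps\Delta b/2\le\eps\Gamma .
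\end{equation}

\paragraph{(ii)}
Let $\bs=(2,3,\dots,m+1)$, under which $\pi_1$ is best. Obtain $\bs^{(1)}$ by changing the first coordinate to $J+2$. For $2\le a\le m$, obtain $\bs^{(a)}$ by changing coordinate $a$ to $1$. All these vectors give instances in $\F$, and $\pi_1$ is not best under any $\bs^{(a)}$.

The event $\mathcal E=\{\tau\le N,\ \pi_1\text{ is named}\}$ is determined by the transcript, and $\Prob_{\bs^{(a)}}(\mathcal E)\le\eta$. By Proposition~\ref{prop:hide},
\[
\Prob_{\bs}(\tau\le N)\le\eta+\Prob_{\bs}(E_0)+\sum_{a=1}^m\Prob_{\bs}(\mathcal E\cap E_a)\le(m+1)(\eta+\delta).
\]
We have $(m+1)\delta\le L\delta\le\eps$, and $\Prob_{\bs}$ is a mixture over instances in $\F$. One of these instances satisfies the claim.

\paragraph{(iii)}
Draw $\bs$ uniformly from the $2(L-1)$ vectors with $|s_1-s_2|=1$, and then draw the indices uniformly within their blocks. Fix $a\in\{1,2\}$. All but two of these vectors fall into pairs $\{\bs,\bs'\}$ that differ only in coordinate $a$. The members of a pair have opposite best policies, so
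\[
\Prob_{\bs}(E_a,\ \tau\le N,\ \text{correct})\le\Prob_{\bs'}(E_a,\ \tau\le N,\ \text{error})+\delta .
\]
Average over $\bs$, sum over $a$, and add the contribution of $E_0$. This gives
\[
\Prob(\tau\le N,\ \text{correct})\le\Prob(\tau\le N,\ \text{error})+3\delta+\frac2{L-1}.
\]
The last two terms total at most $2\eps$. So the left side is at most $\frac12\Prob(\tau\le N)+\eps$. Adding $\Prob(\tau>N)$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Take $M=\lfloor\eps T/(2K)\rfloor$. The bound of Lemma~\ref{lem:audit} then tends to zero uniformly on $\F_T$.

\paragraph{(i)}
Independent runs followed by the audit use at most $(J+\eps)T$ users.

For the other bound, we use the replay method of \citet{li}. Give each user a uniformly random arm. Every policy scans this same log and keeps a user exactly when its own choice equals the logged arm. Whatever the history, context and choice, this has probability $1/K$. On an infinite log, the first $T$ users kept thus form a stand-alone run. The number kept from any fixed prefix is binomial. Hence, with probability tending to one uniformly, all $J$ policies finish within $(K+\eps/2)T$ users. Truncate the log there and run the audit. The total is at most $(K+\eps)T$.

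\paragraph{(ii)}
Consider the pilot, the live run, \emph{one} completion and the audit. Let $\Q$ be their joint law. Let $\Prob$ be the ideal law, in which the imputations use $f$ in place of $\hat f$.

Under $\Prob$, view the policies as running side by side. Each context is fresh, and each policy's reward has the correct law given the joint past, the context and the chosen arms. Thus every trajectory has its stand-alone law, and the trajectories are independent of the pilot. An imputation for $\pi_i$ requires a suboptimal pull by $\pi_1$ or by $\pi_i$. Since $\nu\asymp n_*$, there is a constant $C_1$ such that, for large $T$ and all $f\in\F_T$,
\[
\E_{\Prob}D\le\sum_{i\ge2}(n_1+n_i)\le C_1\nu .
\]

Order the imputations by period and then by policy. Let $\mathcal G_0$ be generated by all real observations and the internal randomness of the policies. The laws $\Prob$ and $\Q$ agree on $\mathcal G_0$. Let $\mathcal G_q$ also contain the first $q$ imputed rewards, padded with zeros if $D<q$.

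Let $z_q$ be the error $\hat f_a(x)-f_a(x)$ at the context and arm of the $q$th imputation, with $z_q=0$ if $D<q$. It is $\mathcal G_{q-1}$-measurable. Under $\Prob$, that context and arm and the event $\{D\ge q\}$ are independent of the pilot. So Lemma~\ref{lem:pilot} and Jensen's inequality give
\begin{equation}\label{eq:z}
\E_{\Prob}\,e^{c_0\nu z_q^2}\le2,\qquad \E_{\Prob}\,z_q^2\le\frac{\Prob(D\ge q)}{c_0\nu}.
\end{equation}
Two Bernoulli laws with means in $[1/4,3/4]$ that differ by $z$ have divergence at most $6z^2$. We also use the following consequence of data processing, valid for any laws $P_1,P_2$ and event $\mathcal E$:
\begin{equation}\label{eq:dp}
P_1(\mathcal E)\log\frac1{P_2(\mathcal E)}\le\KL(P_1\|P_2)+\log2 .
\end{equation}
Fix $\eta\in(0,1)$ and set $r=\lceil2C_1\nu/\eta\rceil$.

\paragraph{Step 1: some attempt is accepted.}
By the chain rule and \eqref{eq:z},
\[
\KL(\Prob\|\Q)\le6\sum_q\E_{\Prob}z_q^2\le6C_1/c_0\triangleq C_2 .
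\]
Let $\mathcal D$ consist of the pilot and the live run. It has the same law under $\Prob$ and $\Q$. We have $\Prob(D>r)\le\eta/2$. By Markov's inequality, with probability at least $1-2\eta$,
\[
\Prob(D\le r\mid\mathcal D)\ge\tfrac12\qquad\text{and}\qquad
\KL\big(\Prob(\cdot\mid\mathcal D)\,\big\|\,\Q(\cdot\mid\mathcal D)\big)\le C_2/\eta .
\]
In that case, \eqref{eq:dp} gives $\Q(D\le r\mid\mathcal D)\ge p_0\triangleq\frac14e^{-2C_2/\eta}$. Choose $B$, not depending on $T$, with $(1-p_0)^B\le\eta$. The attempts are independent given $\mathcal D$. So the probability that all of them fail is at most $3\eta$.

\paragraph{Step 2: an accepted attempt is reliable.}
Let $y_q$ be $\KL(\Q\|\Prob)$ restricted to $\mathcal G_q$, so that $y_0=0$. Apply the Donsker--Varadhan inequality $\E_{\Q}Z\le\KL(\Q\|\Prob)+\log\E_{\Prob}e^Z$ on $\mathcal G_{q-1}$ to $Z=c_0\nu z_q^2$. With the chain rule and \eqref{eq:z}, it gives
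\[
y_q-y_{q-1}\le6\,\E_{\Q}z_q^2\le\frac{6(y_{q-1}+\log2)}{c_0\nu}.
\]
Therefore $y_r+\log2\le e^{6r/(c_0\nu)}\log2$, which is bounded in $T$.

Let $\mathcal E$ be the event that $D\le r$ and the audit errs. It belongs to $\mathcal G_r$, because $\mathcal G_r$ determines whether a further imputation is requested. Lemma~\ref{lem:audit} gives $\Prob(\mathcal E)\to0$ uniformly. Applying \eqref{eq:dp} on $\mathcal G_r$ gives $\Q(\mathcal E)\to0$ uniformly.

\medskip
Each attempt, taken together with the real observations, has law $\Q$. The error of Algorithm~\ref{alg} is thus at most $3\eta+B\,\Q(\mathcal E)=3\eta+o(1)$. Letting $\eta$ decrease sufficiently slowly with $T$ makes the error vanish. The number of users is at most $T+2KM\le(1+\eps)T$ for every $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
Theorem~\ref{thm:upper} gives the upper bounds in (i) and the bound $\min\{J,K\}$ in (ii). Suppose the regrets are $O(\sqrt{n_*})$. Resolvability then gives $\sqrt{n_i}\le v\le\Gamma=O(\sqrt{n_*})$ for large $T$. So Theorem~\ref{thm:upper}(ii) applies, and the price is at most $1$.

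For the lower bounds, first apply Theorem~\ref{thm:lower} with $m=1$ and $\eps=\eps_T$. Let $\eps_T\to0$ slowly enough that the theorem applies at horizon $T$ with a constant $C\le\bar n(T)$. The resulting sequence is resolvable, has arm gaps at least $1/8$, and belongs to both classes. By Theorem~\ref{thm:lower}(ii), designs with vanishing error have $\sup_f\E_f\tau\ge(1-o(1))T$. The price is therefore at least $1$.

Now let $m=\min\{J,K\}$, and let $C_q$ be the constant of Theorem~\ref{thm:lower} for $\eps=1/(q+1)$. Suppose that $\bar n/n_*$ is unbounded. Choose increasing horizons $T_q$, large enough for that theorem, at which $\bar n\ge C_qn_*$. At these horizons, replace the problems above by the hard problems with this $m$ and $\Delta=1/8$. The sequence is still resolvable and lies in the class of (i). Vanishing error now forces $\sup_f\E_f\tau\ge(m-o(1))T_q$ at horizon $T_q$, so the price is at least $m$.

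For (ii), suppose that $\bar n/\sqrt{n_*}$ is unbounded. Repeat the argument with $\Delta=n_*^{-1/2}$, at horizons where $\bar n\ge3C_q\sqrt{n_*}$. \qed

\subsection{Proof of Corollary~\ref{cor:mab}}
Use the hard problem with $m=1$, $J=K=2$ and $d=\beta=1$. Its policies choose their arms without looking at the current context. Define a context-free bandit in which arm $a$ returns $(R+X)/2$, where $X$ is uniform on $[0,1)$ and $R$ is Bernoulli$(f_a(X))$. This reward determines $(X,R)$, so the same policies can be run. All regrets are halved, and $|\theta(T)|=\Gamma/2$.

A design for this bandit is a contextual design that ignores each context until it has chosen an arm. Theorem~\ref{thm:lower}(ii) then gives $0\ge1-2\eta-\eps$ for its worst-case error $\eta$. This proves (ii).

Under AR, both policies play arm 1 for $T'$ periods, and all these rewards are replayed. So at most $T+Lk$ interactions are used, and the first $T'$ rewards cancel in the estimator. Each policy's trajectory under AR has its stand-alone law \citep[Lemma~1 and Theorem~1]{meng}. In particular, the estimator has mean $\theta(T)$.

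Given $\hat s_i$, the final-stage reward of $\pi_i$ is a sum of $Lb$ independent terms in $[0,1]$. Its conditional mean is a constant minus $\Delta b\hat s_i$. By \eqref{eq:noise}, the standard deviation of the estimator is at most
\[
2\big(\sqrt{Lb}+\Delta bL\sqrt\delta\big)\le\eps\Gamma=2\eps|\theta(T)| .
\]
By Chebyshev's inequality, its sign is wrong with probability at most $4\eps^2\le\eps$. \qed

\end{document}
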